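\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}
\title{An elementary proof of asymptotic normality for least squares estimators of the Parzen tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Parzen tail index can be estimated by a weighted regression of the logarithm of a kernel quantile density estimator. AL-Najafi and Viharos derived the asymptotic normality of this estimator from a limit theorem of Holan and McElroy for the residual process. We give a short direct proof. R\'enyi's representation and one fourth moment bound reduce the error to a weighted sum of independent exponential variables. No empirical or Gaussian process is used, and for convolution estimators neither the kernel nor the weight has to be smooth. The proof shows that a covariance term is missing from the variance stated earlier. We also prove consistency directly and repair the kernel conditions of both results.
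\end{abstract}
\end{frontmatter}

\section{Introduction and main results}

The tails of a distribution can be described on the quantile scale. Let $F$ be a distribution function with density $f$, quantile function $Q$ and quantile density $q=Q'$. \cite{Parzen1979} classified tails by the exponents $\nu_0$ and $\nu_1$ with which $fQ:=f\circ Q=1/q$ varies at $0$ and at $1$. \cite{Holan2010} modelled the slowly varying factor by the exponential of a cosine polynomial. For the left tail, on an interval $U=[a,b]$ with $0<a<b<1$, their model is
\begin{equation}\label{model}
\log fQ(u)=x(u)^\top\beta,\qquad u\in U,
\end{equation}
where
\[x(u)=\big(\log u,\,1,\,2\cos(2\pi u),\ldots,2\cos(2\pi pu)\big)^\top,\qquad
\beta=(\nu_0,\theta_0,\ldots,\theta_p)^\top.\]
The order $p$ is fixed and may exceed the true order.

Let $X_{1,n}\le\cdots\le X_{n,n}$ be the order statistics of $n$ independent observations from $F$. Put $Q_n(t)=X_{\lceil nt\rceil,n}$ and $u_j=j/n$. The kernel estimators of $q$ studied by \cite{Cheng1995} are
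\begin{equation}\label{kernel}
\widehat q_n(u)=\frac d{du}\int_0^1Q_n(t)K_n(u,t)\,d\mu_n(t).
\end{equation}
Given a weight function $R$, let $\widehat\nu_0$ be the first coordinate of the vector $\gamma$ that minimizes
\[\sum_{j:\,u_j\in U}R(u_j)\big(-\log\widehat q_n(u_j)-x(u_j)^\top\gamma\big)^2.\]
If some $\widehat q_n(u_j)\le0$, define $\widehat\nu_0$ arbitrarily; in each theorem below the probability of this event tends to zero. The estimator is due to \cite{Holan2010} for $R\equiv1$ and to \cite{AV2020} for general $R$.

Throughout we assume (\ref{model}) and the following two conditions.

\medskip\noindent
$(Q)$ The function $q$ is twice differentiable in a neighbourhood of $U$.

\smallskip\noindent
$(R)$ The weight $R\ge0$ is Riemann integrable on $U$, and the matrix $M=\int_a^bR(u)x(u)x(u)^\top du$ is invertible.

\medskip\noindent
With $e_1=(1,0,\ldots,0)^\top$, put
\[G(u)=R(u)\,e_1^\top M^{-1}x(u),\qquad \lambda(u)=1+\frac{uq'(u)}{q(u)},\]
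and let $G=0$ outside $U$.

For general kernels we use the following parts of Cheng's conditions $(K_1)$--$(K_7)$. We write $K_n'=\partial K_n/\partial u$, with the usual understanding that derivatives in $u$ may be taken under the integral sign.

\medskip\noindent
$(K_A)$ The measure $\mu_n$ on $(0,1)$ is finite, $K_n\ge0$, and for $u\in U$,
\[\int K_n(u,t)\,d\mu_n(t)=1,\qquad\int tK_n(u,t)\,d\mu_n(t)=u.\]

\noindent
$(K_B)$ For some $\delta_n\to0$ we have $\delta_n^2\Lambda_n\to0$ and $\Psi_n\to0$, where
\begin{align*}
\Lambda_n&=\sup_{u\in U}\int_{|t-u|\le\delta_n}|K_n'(u,t)|\,d\mu_n(t),\\
\Psi_n&=\sup_{u\in U}\int_{|t-u|>\delta_n}|K_n'(u,t)|\,d\mu_n(t).
\end{align*}
Either $K_n(u,t)=0$ whenever $|t-u|>\delta_n$, or $\mu_n$ is concentrated on a fixed interval $[\varepsilon,1-\varepsilon]\supset U$ with $\varepsilon>0$.

\medskip
The main case is the convolution estimator, for which $K_n(u,t)\,d\mu_n(t)=h_n^{-1}K((t-u)/h_n)\,dt$. For this estimator we need only one condition.

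\medskip\noindent
$(K_C)$ The kernel $K$ is an even, Riemann integrable probability density that vanishes outside $[-1,1]$.

\medskip\noindent
Since $Q_n$ jumps by $X_{i+1,n}-X_{i,n}$ at $u_i$, for $u\in U$ and large $n$ the estimator (\ref{kernel}) becomes
\begin{equation}\label{conv}
\widehat q_n(u)=\frac1{h_n}\sum_{i=1}^{n-1}K\Big(\frac{u_i-u}{h_n}\Big)(X_{i+1,n}-X_{i,n}).
\end{equation}
For discontinuous $K$ we take (\ref{conv}) as the definition.

All limits are taken as $n\to\infty$. Theorem \ref{t2} is the main result.

\begin{thm}\label{t1}
Assume $(K_A)$, $(K_B)$ and
\begin{equation}\label{smooth}
r_n\Lambda_n\to0,\qquad\text{where}\quad r_n=\sqrt{\frac{\delta_n\log n}n}+\frac{\log n}n.
\end{equation}
Then $\widehat\nu_0\overset P\longrightarrow\nu_0$.
\end{thm}

\begin{thm}\label{t2}
Let $\widehat q_n$ be the convolution estimator (\ref{conv}) with a kernel satisfying $(K_C)$. If $nh_n^2\to\infty$ and $nh_n^4\to0$, then
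\[\sqrt n\,(\widehat\nu_0-\nu_0)\overset{\mathcal D}\longrightarrow N(0,\sigma^2),\]
where
\begin{equation}\label{sigma}
\sigma^2=\int_0^1\Big(G(s)-\frac1s\int_0^sG(u)\lambda(u)\,du\Big)^2ds.
\end{equation}
\end{thm}

The same argument applies to arbitrary measures $\mu_n$ after a deterministic check, which is given in the Appendix.

\begin{thm}\label{t3}
Assume $(K_A)$, $nh_n^2\to\infty$ and $nh_n^4\to0$, and let $G$ have bounded variation. Suppose that $K_n(u,t)$ vanishes for $|t-u|>h_n$, is twice continuously differentiable in $u$, and satisfies
\begin{equation}\label{deriv}
\sup_{u\in U}\int\Big|\frac{\partial^r}{\partial u^r}K_n(u,t)\Big|\,d\mu_n(t)=O(h_n^{-r}),\qquad r=1,2.
\end{equation}
Then the conclusion of Theorem \ref{t2} holds for the estimator (\ref{kernel}).
\end{thm}

The results for the right tail index $\nu_1$ follow by changing the sign of the observations. This replaces $q(u)$ by $q(1-u)$, also in (\ref{sigma}), and the kernel by its reflection. It also makes $Q_n$ right-continuous, which only exchanges open and closed endpoints in the proofs.

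These results correspond to Theorems 1 and 2 of \cite{AV2020}, with the same model, weights and range of bandwidths. Our Theorem \ref{t2} omits their conditions on $q$ near $0$ and $1$, and their differentiability assumptions on $K$ and $G$. Their statements need three corrections, which we justify in Section \ref{comparison}.
\begin{enumerate}
\item Their formula for the limiting variance omits a covariance. The Gaussian limit displayed in their proof has variance (\ref{sigma}).
\item Their normality theorem assumes a H\"older condition $(K_8)$ that no admissible kernel satisfies. For the convolution estimator we delete it. For other measures we use the kernel hypotheses of Theorem \ref{t3} in its place, and we make no claim without them.
\item Consistency does not follow from $(K_1)$--$(K_7)$ alone, so we have added (\ref{smooth}). This condition is automatic if $n\delta_n^3\ge\log n$, because then $r_n=O(\delta_n^2)$.
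\end{enumerate}

\section{Classical methods for spacings}

\cite{AV2020} obtain consistency from Theorem 2.1 of \cite{Cheng1995}, which rests on bounds for derivatives of smoothed Brownian bridges. They obtain normality from Theorem 5 of \cite{Holan2010}, by which weighted sums of the residuals converge to a functional of a Brownian bridge. We use neither result. \cite{Bouzebda2011} treated the related statistic $\int\log\widehat q_n(u)\,du$ through the invariance principle for the quantile process.

Our tools are older. If $E_1,\ldots,E_n$ are independent exponential variables with mean one, the representation of \cite{Renyi1953} states that
\begin{equation}\label{renyi}
(X_{i,n})_{i=1}^n\overset{\mathcal D}=\big(Q(e^{\zeta_i})\big)_{i=1}^n,\qquad \zeta_i=-\sum_{k=i}^n\frac{E_k}k.
\end{equation}
Linearizing a function of order statistics in the variables $E_k$ is the method of \cite{Chernoff1967}; see \cite{Pyke1965} for exponential approximations of spacings. Lemma \ref{lem} and the last step in the proof of Theorem \ref{t2} are instances of this method. In tail estimation the representation was used by \cite{Hill1975}, and it underlies the regression model of \cite{Beirlant1999}.

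The estimator (\ref{conv}) is also classical \citep{Parzen1979,Falk1986}. For the uniform kernel, $\widehat\nu_0$ is a weighted sum of logarithms of high order spacings, like the entropy estimator of \cite{Vasicek1976}. Limit theorems for sums of logarithms of spacings were proved by \cite{Holst1979}, \cite{vanEs1992} and \cite{ElHaje2009}, among others.

Two observations keep the present proof short. First, the intercept of the regression absorbs any constant factor in $\widehat q_n$. We may therefore normalize the discrete kernel weights exactly, and no quadrature error arises. Second, a single fourth moment bound both keeps $\widehat q_n$ away from zero and controls the error made in linearizing its logarithm.

\section{Comparison with the earlier statements}\label{comparison}

This section refers to the arXiv version of \cite{AV2020}. Nothing in it is needed for the proofs.

\subsection{Asymptotic variances}

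Write $\rho=q'/q$. The variance stated in that paper is
\[V=\int_a^bG^2(u)\,du+\int_a^b\!\!\int_a^bG(u)G(v)\big(1+(u\wedge v-uv)\rho(u)\rho(v)\big)\,du\,dv.\]
The definition of $G$ gives $\int G(u)x(u)\,du=e_1$. In particular, $\int G=0$ and $\int G(u)\log u\,du=1$. Put $H(s)=\int_0^sG(u)\,du$ and $I(s)=\int_0^suG(u)\rho(u)\,du$. Then $\int_0^sG\lambda=H(s)+I(s)$, and $H$ vanishes outside $(a,b)$. Integration by parts gives
\[\int_0^1\frac{(H+I)^2}{s^2}\,ds=-I(1)^2+2\int_a^b(H+I)\,G\Big(\frac1s+\rho\Big)ds.\]
Expanding the square in (\ref{sigma}), we get
\[\sigma^2=\int G^2+\Big(2\int IG\rho-I(1)^2\Big)+2\int HG\rho.\]
The term in parentheses equals the double integral in $V$. Hence
\begin{equation}\label{diff}
\sigma^2=V+2\int_a^bHG\rho\,du=V-\int_a^bH^2\rho'\,du.
\end{equation}

The difference is nonzero already when $fQ(u)=u^{\nu_0}$ on $U$. In that case $\rho'(u)=\nu_0/u^2$. Since $\int H(u)u^{-1}du=-\int G(u)\log u\,du=-1$, the Cauchy--Schwarz inequality gives
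\[V-\sigma^2\ge\frac{\nu_0}{b-a}>0\]
for every $\nu_0>0$ and every admissible weight.

The limit displayed in the earlier proof can be written as $\int G\,dB+\int G\rho B\,du$, where $B$ is a Brownian bridge. The variances of these two integrals add up to $V$. Their covariance is $\int HG\rho$, because $\operatorname{Cov}(\int G\,dB,B(v))=H(v)$. By (\ref{diff}), that limit has exactly the distribution in Theorem \ref{t2}.

\subsection{Kernel conditions}

Condition $(K_8)$ concerns kernels $K_n(u,t)=h_n^{-1}K((t-u)/h_n)$. It requires that
\[\sup_{u\in U}|K_n(u,s)-K_n(u,t)|\le C_n|s-t|^\alpha\]
with $\alpha>0$ and $\sup_nC_n<\infty$. Taking $s=u+h_ny$ and $t=u$ gives $|K(y)-K(0)|\le C_nh_n^{1+\alpha}|y|^\alpha\to0$. Thus $K$ is constant, which contradicts the second identity in $(K_A)$ for any $\mu_n$. If $C_n$ is allowed to grow, the condition asks for H\"older continuity of $K$, which Theorem \ref{t2} does not need.

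The bounded support in $(K_C)$ is already implicit in the earlier conditions. For Lebesgue measure, $(K_A)$ says that $K\ge0$ has integral one over $[-u/h_n,(1-u)/h_n]$ for every $n$. So $K$ is a density carried by a bounded interval, and rescaling $h_n$ puts this interval inside $[-1,1]$.

Finally, we show that (\ref{smooth}) cannot simply be dropped. Let $K$ be a smooth kernel satisfying $(K_C)$ with $K(0)>0$, and let $\mu_n$ be Lebesgue measure. Take $K_n(u,t)=K((t-u)/h(u))/h(u)$, first with $h(u)=n^{-2}$ and then with $h(u)=un^{-2}$. For large $n$, both choices satisfy Cheng's conditions $(K_1)$--$(K_7)$, with $\delta_n=n^{-2}$, $\Lambda_n=O(n^2)$ and $\Psi_n=0$. In both cases
\[\widehat q_n(u_j)=K(0)(X_{j+1,n}-X_{j,n})/h(u_j).\]
The two sets of responses differ by $\log u_j$, so the two estimates of $\nu_0$ differ by exactly one. They cannot both be consistent.

\section{Proofs}

Fix a compact interval $U^*\subset(0,1)$ that contains $U$ in its interior and near which $q$ is positive and twice differentiable. The index $j$ always runs over $u_j\in U$, and the index $i$ over $u_i\in U^*$. \emph{All order relations are uniform in these indices}, and $n$ is assumed large.

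By (\ref{model}), $q'$ is Lipschitz on $U$. Since $q''(a)$ and $q''(b)$ exist, we have $|q'(t)-q'(u)|\le C|t-u|$ for all $u\in U$ and $t\in U^*$. Therefore
\begin{equation}\label{taylor}
q(t)=q(u)+q'(u)(t-u)+O\big((t-u)^2\big),\qquad u\in U,\ t\in U^*.
\end{equation}

The Riemann sums $M_n=n^{-1}\sum_jR(u_j)x(u_j)x(u_j)^\top$ converge to $M$. Hence $G_n(u):=R(u)e_1^\top M_n^{-1}x(u)$ converges to $G(u)$ uniformly on $U$. The normal equations, the identity $n^{-1}\sum_jG_n(u_j)x(u_j)=e_1$ and (\ref{model}) give
\begin{equation}\label{ls}
\widehat\nu_0-\nu_0=-\frac1n\sum_jG_n(u_j)\log\frac{\widehat q_n(u_j)}{q(u_j)},\qquad \sum_jG_n(u_j)=0.
\end{equation}

We may assume that (\ref{renyi}) holds as an equality. A union bound gives $\max_{k\le n}E_k=O_P(\log n)$. Define
\[Z_i=\frac{n(X_{i+1,n}-X_{i,n})}{q(u_i)},\qquad T_i=\sum_{k=i+1}^n\frac{E_k-1}k.\]

\begin{lem}\label{lem}
We have $\mathbb ET_i^2=O(1/n)$, $\max_i|T_i|=O_P(n^{-1/2})$ and
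\[Z_i=E_i\big(1-\lambda(u_i)T_i+o_P(n^{-1/2})\big).\]
\end{lem}

\noindent{\bf Proof.}
Since $i/n$ is bounded away from zero, $\mathbb ET_i^2\le1/i=O(1/n)$. Kolmogorov's maximal inequality then gives the second claim.

Let $\phi(y)=e^yq(e^y)$ be the derivative of $Q(e^y)$. As $\zeta_{i+1}-\zeta_i=E_i/i$, the mean value theorem gives $Z_i=E_i\,\phi(\eta_i)/\phi(\log u_i)$ with $\zeta_i\le\eta_i\le\zeta_{i+1}$. Since $\sum_{k=i+1}^n1/k=-\log u_i+O(1/n)$,
\[\eta_i=\log u_i-T_i+O_P(n^{-1}\log n).\]
The last claim follows from a first order expansion of $\phi$, because $\phi'$ is uniformly continuous near $\log U^*$ and $(\phi'/\phi)(\log u)=\lambda(u)$. \quad$\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{t1}.}
Differentiating the two identities in $(K_A)$ shows that
\[\widehat q_n(u)-q(u)=\int\Delta(u,t)K_n'(u,t)\,d\mu_n(t),\]
where $\Delta(u,t)=Q_n(t)-Q_n(u)-q(u)(t-u)$. The range $|t-u|>\delta_n$ contributes zero or $O_P(\Psi_n)$, since $Q_n$ is uniformly bounded in probability on $[\varepsilon,1-\varepsilon]$.

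Suppose that $u\le t\le u+\delta_n$; the case $u-\delta_n\le t<u$ is symmetric. By Lemma \ref{lem},
\[Q_n(t)-Q_n(u)=\big(q(u)+O_P(\delta_n+n^{-1/2})\big)\,\frac1n\sum_{u\le u_i<t}E_i.\]
By Bernstein's inequality, a sum of $l$ of the variables $E_i-1$ exceeds $y$ in absolute value with probability at most $2\exp(-\frac14\min(y^2/l,y))$. For $l\le n\delta_n+1$ and $y=12nr_n$ this is at most $2n^{-3}$. There are at most $n^2$ blocks of consecutive indices. Hence $n^{-1}\sum_{u\le u_i<t}E_i=t-u+O_P(r_n)$, and so $\Delta(u,t)=O_P(\delta_n^2+r_n)$, uniformly in $u$ and $t$. It follows that
\[\sup_{u\in U}|\widehat q_n(u)-q(u)|=O_P\big((\delta_n^2+r_n)\Lambda_n+\Psi_n\big)=o_P(1),\]
and (\ref{ls}) completes the proof. \quad$\square$

\bigskip\noindent
{\bf Proof of Theorem \ref{t2}.} Write $h=h_n$ and $m=nh$.

\medskip\noindent
\emph{Step 1: the bias.} Put $c_n=m^{-1}\sum_{l\in\mathbb Z}K(l/m)$, which tends to one, and let $\kappa_{ji}=K((i-j)/m)/(mc_n)$. By (\ref{conv}),
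\begin{equation}\label{Y}
\widehat q_n(u_j)=c_n\bar q_jY_j,\qquad Y_j=\sum_iw_{ji}Z_i,
\end{equation}
where $\bar q_j=\sum_i\kappa_{ji}q(u_i)$ and $w_{ji}=\kappa_{ji}q(u_i)/\bar q_j$. Thus $\sum_iw_{ji}=1$. We shall use only three properties of the kernel:
\begin{itemize}
\item[(a)] $\kappa_{ji}=O(1/m)$, and $\kappa_{ji}=0$ if $|i-j|>m$;
\item[(b)] $\sum_j\kappa_{ji}=1+o(1)$ if $a+h<u_i<b-h$;
\item[(c)] $\bar q_j=q(u_j)+o(1)$, and $n^{-1/2}\sum_jG_n(u_j)\log(\bar q_j/q(u_j))\to0$.
\end{itemize}
Properties (a) and (b) are immediate. The weights $\kappa_{ji}$ sum to one over $i$ and are symmetric about $j$, so (\ref{taylor}) gives $\bar q_j=q(u_j)+O(h^2)$. This proves (c), since $\sqrt n\,h^2\to0$.

\medskip\noindent
\emph{Step 2: the logarithm.} By Lemma \ref{lem} and (a),
\[Y_j-1=A_j+O_P(n^{-1/2}\log n),\qquad A_j=\sum_iw_{ji}(E_i-1).\]
Independence and $\mathbb E(E_i-1)^4=9$ give $\mathbb EA_j^4\le9(\sum_iw_{ji}^2)^2=O(m^{-2})$. Therefore
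\[\sum_j(Y_j-1)^4=O_P\Big(\frac1{nh^2}+\frac{\log^4n}n\Big)=o_P(1).\]
This implies $\max_j|Y_j-1|=o_P(1)$. By the Cauchy--Schwarz inequality it also implies $n^{-1/2}\sum_j(Y_j-1)^2=o_P(1)$.

Now insert (\ref{Y}) into (\ref{ls}). The factor $c_n$ cancels because $\sum_jG_n(u_j)=0$, and (c) disposes of $\bar q_j/q(u_j)$. Since $|\log y-(y-1)|\le(y-1)^2$ for $|y-1|\le1/2$, we may replace $\log Y_j$ by $Y_j-1=\sum_iw_{ji}(Z_i-1)$. We obtain
\begin{equation}\label{linear}
\sqrt n\,(\widehat\nu_0-\nu_0)=-\frac1{\sqrt n}\sum_ig_i(Z_i-1)+o_P(1),\qquad g_i=\sum_jG_n(u_j)w_{ji}.
\end{equation}
Put $g_k=0$ when $u_k\notin U^*$. By (a) and (c), the $g_k$ are uniformly bounded and $w_{ji}=\kappa_{ji}(1+o(1))$. Then (a) and (b) give $g_{\lceil ns\rceil}\to G(s)$ at every continuity point $s\ne a,b$ of $G$. As $G$ is Riemann integrable, this holds for almost every $s\in(0,1)$.

\medskip\noindent
\emph{Step 3: the central limit theorem.} By Lemma \ref{lem},
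\[Z_i-1=(E_i-1)-\lambda(u_i)T_i-\lambda(u_i)(E_i-1)T_i+E_i\,o_P(n^{-1/2}).\]
The last term contributes $o_P(1)$ to (\ref{linear}), since $\sum_iE_i=O_P(n)$. The variables $(E_i-1)T_i$ are orthogonal, because $E_i-1$ is centred and independent of $E_{i+1},\ldots,E_n$. Each has second moment $O(1/n)$, so their contribution to (\ref{linear}) has second moment $O(1/n)$. Changing the order of summation in the remaining terms gives
\[\sqrt n\,(\widehat\nu_0-\nu_0)=-\frac1{\sqrt n}\sum_{k=1}^n\psi_k(E_k-1)+o_P(1),\qquad
\psi_k=g_k-\frac1k\sum_{i<k}g_i\lambda(u_i).\]
The $\psi_k$ are nonrandom and uniformly bounded. By bounded convergence,
\[\psi_{\lceil ns\rceil}\to G(s)-\frac1s\int_0^sG(u)\lambda(u)\,du\]
for almost every $s$, and hence $n^{-1}\sum_k\psi_k^2\to\sigma^2$. Lyapunov's central limit theorem completes the proof. \quad$\square$

\section*{Appendix}

\noindent{\bf Proof of Theorem \ref{t3}.}
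It is enough to verify (\ref{Y}) and (a)--(c). Let
\[\Pi(u,s)=\int_{(s,1)}K_n(u,t)\,d\mu_n(t),\qquad \kappa(u,s)=\frac{\partial}{\partial u}\Pi(u,s).\]
Writing $Q_n$ as $X_{1,n}$ plus the sum of its jumps gives (\ref{Y}) with $c_n=1$ and $\kappa_{ji}=\kappa(u_j,u_i)/n$.

By $(K_A)$, $\kappa(u,s)=0$ for $|u-s|>h$. By (\ref{deriv}) with $r=1$, both $\kappa$ and its variation in $s$ are $O(1/h)$. This gives (a). By (\ref{deriv}) with $r=2$, $\kappa$ is Lipschitz in $u\in U$ with constant $O(h^{-2})$, so its variation in $u$ is also $O(1/h)$. Riemann sums of mesh $1/n$ in either variable therefore have error $O(1/m)$. In particular,
\[\sum_j\kappa_{ji}=\Pi(b,u_i)-\Pi(a,u_i)+O(1/m),\]
which proves (b).

For (c), put $D(u)=\int Q(t)K_n(u,t)\,d\mu_n(t)-Q(u)$. By $(K_A)$, $D(u)$ and $D'(u)$ are the integrals of $Q(t)-Q(u)-q(u)(t-u)$ against $K_n\,d\mu_n$ and $K_n'\,d\mu_n$, respectively. Hence $D=O(h^2)$ and $D'=O(h)$ on $U$. Fubini's theorem gives
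\[q(u)+D'(u)=\int\kappa(u,s)q(s)\,ds.\]
So $D'$ has variation $O(1/h)$, and $\bar q_j=q(u_j)+D'(u_j)+O(1/m)$. With $\tau_n=h^2+1/m=o(n^{-1/2})$, it follows that
\[\log\frac{\bar q_j}{q(u_j)}=\frac{D'(u_j)}{q(u_j)}+O(\tau_n),\qquad
\max_l\Big|\frac1n\sum_{j\le l}D'(u_j)\Big|=O(\tau_n).\]
Since $G/q$ has bounded variation on $U$, summation by parts proves (c) with $G$ in place of $G_n$. Finally,
\[(M_n^{-1}-M^{-1})e_1=M_n^{-1}\Big(\int_a^bG(u)x(u)\,du-\frac1n\sum_jG(u_j)x(u_j)\Big)=O(1/n).\]
Thus $G_n-G=O(1/n)$ on $U$, and (c) follows. \quad$\square$

\end{document}
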